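# Maximum Margin Interpolation Can Match Every Learning Algorithm on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-class classification in $\mathbb R^p$ with spherical Gaussian classes and adversarial label noise of rate $\eta<1/2$. We prove that for every learning algorithm there is a norm, within a constant factor of the Euclidean norm, whose maximum margin classifier learns every mean vector that the algorithm learns. If the algorithm uses $m$ clean examples, the maximum margin classifier needs $n=(1+\epsilon)m/(1-2\eta)^2$ noisy ones, all of which it fits. Its risk exceeds $\eta$ by at most a constant times a power of the algorithm's error, plus $e^{-cp/n}$. No norm can avoid the factor $(1-2\eta)^{-2}$, and no linear interpolator of noisy labels can avoid the last term. One explicit norm serves for all algorithms that treat the coordinates symmetrically. It attains the Donoho–Jin phase boundary of the rare-weak model, in a region where the Euclidean maximum margin classifier does no better than guessing.

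## 1 Introduction

A classifier that fits every one of its noisy training labels can still predict well. The usual explanation is that the optimizer chooses a good interpolant among the many available. For linear classifiers and the exponential loss, this choice is understood. Gradient descent maximizes the Euclidean margin [SHN+18]. More generally, unregularized steepest descent with respect to a norm $N$ approaches, after normalization, the solutions of

$$
\max_{N(w)\le 1}\ \min_{i\le n}\ y_i\,(w\cdot x_i) \tag{1}
$$

[GLSS18]. We call these solutions *maximum $N$-margin classifiers*.

Chatterji and Long [CL21] analyzed the Euclidean case for sub-Gaussian classes with means $\pm\mu$ and a small rate $\eta$ of adversarial label noise. With enough overparameterization, they bounded the risk by $\eta+\exp(-c\|\mu\|^4/p)$. They noticed that, for constant $n$, this comes arbitrarily close to an impossibility threshold of Jin [Jin09]. Their theorem and experiments suggest that margin maximization, with no penalty and no feature selection, may work nearly whenever any algorithm does.

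For the Euclidean norm this fails as $n$ grows, since the classifier cannot exploit structure in $\mu$, such as sparsity. Is that a defect of one norm, or are there learnable problems on which every maximum margin classifier fails?

We show that, in the overparameterized Gaussian model, there are no such problems. Take any learner. It may be nonlinear, computationally unbounded, and tailored to any prior knowledge about $\mu$. We prove that a single norm competes with it at every $\mu$, every sample size and every noise rate below $1/2$. The sample size grows by a factor arbitrarily close to $(1-2\eta)^{-2}$, and we prove a matching converse. Together these results characterize the problems on which margin maximization can overfit benignly. For learners that treat coordinates symmetrically, the norm can be taken to be the maximum of the Euclidean norm and a sorted $\ell_1$ norm.

The proof has two parts. First, we show that either the dual weights in (1) are nearly uniform or the classifier is already accurate. This plays the role of the loss-ratio lemma of [CL21]. It bounds $\mu\cdot w$ below by the slope of the expected dual norm of $r\mu+g$ as a function of $r$, where $g$ is standard normal. Second, we construct a dual norm whose slope is large wherever the given learner succeeds. The slope is linear in the dual norm, so it is enough to do this on average over each prior on $\mu$. For a fixed prior, the likelihood ratio test against pure noise has a convex acceptance region, and we build the norm from that region.

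### 1.1 Related Work

The Euclidean classifier in this model has been studied extensively since [CL21]. The exponent was improved by a factor of $n$ in [WT22, CGB21]. Hashimoto, Volgushev and Zwiernik [HVZ25] treated noisy labels with strong signals and heavy tails. Karhadkar et al. [KGM+24] reduced the dimension requirement to $p=\Omega(n)$ for approximate margin maximizers. Part (i) of our Theorem 6 is essentially their lower bound argument.

For other norms, Donhauser et al. [DRSY22] obtained nearly minimax rates for maximum $\ell_q$-margin classifiers with a sparse target in a discriminative model. Varma and Hassibi [VH25] studied the best separable convex potential for interpolating regression, for a given prior and in the proportional limit. Risk bounds for minimum norm regression with a general norm appear in [KZSS21, CLvdG22, BS26]. These papers analyze a given norm or optimize within a class of interpolators. We compare against all algorithms, at each $\mu$ separately. Further connections are collected in Section 6.

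## 2 Definitions, Notation and Assumptions

Fix $\alpha,\epsilon\in(0,1)$ and $\eta\in[0,1/2)$. Constants depend only on these three numbers. We write $\|\cdot\|$ for the Euclidean norm, $g$ for a standard normal vector in $\mathbb R^p$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

We use the Gaussian case of the model in [CL21].

1. A *clean* example has a uniform label $\tilde y\in\{-1,1\}$ and features $x=\tilde y\mu+q$, where $q\sim\mathsf N(0,I_p)$ is independent of $\tilde y$.
2. The noisy distribution $\mathsf P$ has the same marginal on $x$ and is within total variation distance $\eta$ of the clean distribution. It is otherwise arbitrary.

The training examples $(x_i,y_i)_{i\le n}$ are independent draws from $\mathsf P$. Coupling the two labels given $x_i$, we may write $x_i=\tilde y_i\mu+q_i$ with $\mathbb P[y_i\ne\tilde y_i]\le\eta$. The risk $R(w)=\mathbb P_{\mathsf P}[\operatorname{sign}(w\cdot x)\neq y]$ satisfies

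$$
R(w)\le\eta+\bar\Phi(\mu\cdot w/\|w\|). \tag{2}
$$

Under *random flips*, where each label is reversed independently with probability $\eta$, it equals $\eta+(1-2\eta)\bar\Phi(\mu\cdot w/\|w\|)$. When $p\ge n$ the $x_i$ are almost surely linearly independent, so every solution of (1) fits all the training labels.

A *learner* $A$ is a measurable, possibly randomized rule that maps $m\geq1$ clean examples to a classifier $\mathbb R^p\to\{-1,1\}$. Its expected error on a fresh clean example is $\mathrm{err}_A(m,\mu)$. We compare it with (1) under these assumptions:

- **(A.1)** $0<\delta<1/2$ and $n\ge C\log(1/\delta)$;
- **(A.2)** $p\ge Cn$;
- **(A.3)** $(1-2\eta)^2\,n\ge(1+\epsilon)\,m$.

Nothing is assumed about $\mu$.

**Example 1 (Known covariance).** Classes $\mathsf N(\pm\mu,\Sigma)$ with a fixed invertible $\Sigma$ reduce to our model under $x\mapsto\Sigma^{-1/2}x$. The change of variables can be absorbed into the norm.

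**Example 2 (Rare-weak model).** Fix $\vartheta,\tau\in(0,1)$ and $(1-\vartheta)/2<\beta<1-\vartheta$, and let $m=\lceil p^\vartheta\rceil$. Each coordinate of $\mu$ independently equals $\sqrt{2\tau\log(p)/m}$ with probability $p^{-\beta}$ and is zero otherwise. The phase boundary [DJ08, Jin09, IPT09] is

$$
\tau^*=\begin{cases}\beta-(1-\vartheta)/2,&\beta\le\tfrac34(1-\vartheta),\\[2pt] \big(\sqrt{1-\vartheta}-\sqrt{1-\vartheta-\beta}\big)^2,&\text{otherwise.}\end{cases}
$$

Let $p\to\infty$ and average errors over $\mu$. If $\tau<\tau^*$, no learner has limiting error below $1/2$. If $\tau>\tau^*$, feature selection by higher criticism thresholding has error tending to $0$ [FJY13, Theorems 1.1 and 1.2].

## 3 Main Result and Its Consequences

**Theorem 3.** *There is a $c>0$ such that the following holds for all large enough $C$. For every $p$ and every learner $A$, there is a norm $N$ on $\mathbb R^p$, depending only on $A$, $\alpha$ and $\epsilon$, with*

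$$\|w\|\le N(w)\le\|w\|/\alpha$$

*and the following property. For all $\mu$ and $\mathsf P$, and all $m,n,\delta$ satisfying (A.1)–(A.3), with probability at least $1-\delta$ every maximum $N$-margin classifier $w$ fits the training data and satisfies*

$$
R(w)\ \le\ \eta+C\,\mathrm{err}_A(m,\mu)^{c}+e^{-cp/n}. \tag{3}
$$

*If also $n\ge Cm$, the power of $\mathrm{err}_A(m,\mu)$ can be taken to be $(1-\alpha)^2(1-\epsilon)$.*

*The same statements hold for a sequence of learners $A_1,A_2,\dots$, with one norm, and with $\min_{j\le2^m}\mathrm{err}_{A_j}(m,\mu)$ in place of $\mathrm{err}_A(m,\mu)$.*

When $\alpha$ and $\epsilon$ are small, a constant factor more data recovers nearly the learner's full error exponent, up to the term $e^{-cp/n}$. When $\alpha$ is near $1$, the norm is an arbitrarily small perturbation of the Euclidean norm. The sequence of learners may list all computable ones.

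The norm in Theorem 3 comes from a compactness argument. In the setting of feature selection we can write it down. Let $w_1^*\ge\dots\ge w_p^*$ be the sorted absolute values of the entries of $w$, let $b_j=\mathbb E g_j^*$, and define

$$
N_{\rm sort}(w)=\max\Big\{\|w\|,\ \frac1{\alpha\sqrt p}\sum_{j=1}^p b_jw_j^*\Big\}.
$$

One may simply take $\alpha=1/2$. The benchmark is

$$
\mathrm{err}^*(m,\mu)=\inf_A\max_\pi\ \mathrm{err}_A(m,\pi\mu),
$$

where $\pi$ ranges over signed permutations of the coordinates. This is the minimax error of a learner that is told the magnitudes of all entries of $\mu$, but not their positions or signs.

**Theorem 4.** *If $m\ge\log\log p$, both risk bounds of Theorem 3 hold for $N=N_{\rm sort}$, with $\mathrm{err}^*(m,\mu)$ in place of $\mathrm{err}_A(m,\mu)$.*

Thus one convex program adapts to every pattern of sparsity and signal strength.

**Corollary 5.** *In Example 2, let $\tau>\tau^*$ and $n=\lceil(1+\epsilon)m/(1-2\eta)^2\rceil$. The risk of the maximum $N_{\rm sort}$-margin classifier tends to $\eta$ in probability. The error of the Euclidean maximum margin classifier on clean examples tends to $1/2$ in probability.*

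Next we show that both costs of interpolation in Theorem 3 are necessary.

**Theorem 6.** *Consider random flips with $\eta>0$. Assume (A.1) with $C$ large enough, and $n\le p\le e^n$.*

*(i) For every $\mu$, with probability at least $1-\delta$, every $w$ that fits the training data satisfies $\mu\cdot w/\|w\|\le C\sqrt{p/n}$.*

*(ii) For every norm $N$ there is a rule mapping $m=\lceil(1+\epsilon)(1-2\eta)^2n\rceil$ clean examples to a vector $\hat w$ with $\|\hat w\|\le1$ such that, for every $\mu$, with probability at least $1-\delta$ over the two independent samples, every maximum $N$-margin classifier satisfies*

$$\mu\cdot w/\|w\|\le C\big(1+(\mu\cdot\hat w)_+\big).$$

To combine the two directions, consider nonempty sets $M_n\subseteq\mathbb R^{p_n}$ of possible means, with $n\le p_n\le e^n$, and random flips with $\eta>0$. Call $(M_n)$ *learnable from $m_n$ examples* if some learners achieve $\sup_{\mu\in M_n}\mathrm{err}(m_n,\mu)\to0$. Call it *benign* if, for some sequence of norms, the risk of (1) tends to $\eta$ in probability, uniformly over $M_n$. Theorems 3 and 6 and the formula for the risk immediately give the following.

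**Corollary 7.** *If $p_n/n\to\infty$ and $(M_n)$ is learnable from $\lfloor(1-\epsilon)(1-2\eta)^2n\rfloor$ examples for some $\epsilon>0$, then it is benign. Conversely, if it is benign, then $p_n/n\to\infty$ and it is learnable from $\lceil(1+\epsilon)(1-2\eta)^2n\rceil$ examples for every $\epsilon>0$.*

## 4 Proof of Theorem 3

We work with the dual norm $h(v)=\max_{N(w)\le1}w\cdot v$. The required bounds on $N$ are equivalent to $\alpha\|\cdot\|\le h\le\|\cdot\|$. Define the even convex function

$$H_\mu(r)=\mathbb E\,h(r\mu+g).$$

For $u\in\mathbb R^n$, let $q_u=\sum_iu_iq_i$. The following lemma, proved in Appendix A, is uniform in $u$. This is what allows the labels to depend arbitrarily on the features.

**Lemma 8.** *There is an absolute constant $c_0\ge1$ such that the following hold with $\Delta=c_0\sqrt n$.*

*(i) If $f$ is $1$-Lipschitz, then with probability at least $1-e^{-2n}$, $|f(q_u)-\mathbb Ef(g)|\le\Delta$ for all unit vectors $u$.*

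*(ii) If $h\le\|\cdot\|$ is a norm and $\mu\in\mathbb R^p$, then with probability at least $1-3e^{-2n}$, $h(r\mu+q_u)\ge\mathbb Eh(g)-5\Delta$ for all unit vectors $u$ and all $r\in\mathbb R$.*

The first main lemma bounds $\mu\cdot w$ by a slope of $H_\mu$.

**Lemma 9.** *Let $N\ge\|\cdot\|$ be a norm, let $t>0$ and $0<\zeta\le1$, and suppose that $\zeta^2H_\mu(0)\ge36\Delta$. With probability at least $1-5e^{-2n}$, for every labeling with $\frac1n\sum_iy_i\tilde y_i\ge t/\sqrt n+\zeta$, every solution of (1) satisfies*

$$
\mu\cdot w\ge\min\Big\{\frac{H_\mu(t)-H_\mu(0)-2\Delta}{t},\ \frac{\zeta^2H_\mu(0)}{4\sqrt n}\Big\}.
$$

The second supplies a norm with large slopes. Define $L_A(m,\mu)\ge0$ by $\bar\Phi(L_A(m,\mu))=\min\{\mathrm{err}_A(m,\mu),1/2\}$. It is finite because the Bayes error is positive. We treat a sequence of learners, which covers the case of a single learner, and put $L(m,\mu)=\max_{j\le2^m}L_{A_j}(m,\mu)$. Let

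$$k=\lceil4/\epsilon\rceil,\qquad\sigma=\sqrt{1-1/k},\qquad s_m=\sqrt{m+k+1}.$$

The two bounds of the theorem use two sets of parameters, indexed by $\ell\in\{1,2\}$:

$$
\nu_1=1+\frac\epsilon{10},\quad\theta_1=\alpha(1-\alpha);\qquad\nu_2=\frac4{\epsilon\alpha^3},\quad\theta_2=1-\alpha;\qquad\kappa_\ell=\sigma\theta_\ell\Big(1-\frac1{\nu_\ell}\Big).
$$

**Lemma 10.** *There are a constant $c_1$ and a norm $h$ with $\alpha\|\cdot\|\le h\le\|\cdot\|$ such that, for all $m$, $\mu$ and $\ell$, with $r=\nu_\ell s_m$,*

$$
\frac{H_\mu(r)-H_\mu(0)}r\ \ge\ \min\Big\{\kappa_\ell L(m,\mu),\ \frac{\alpha\sqrt p}{3r}\Big\}-c_1. \tag{4}
$$

*The norm depends only on the learners, $\alpha$ and $\epsilon$.*

**Proof of Theorem 3.** Let $N$ be dual to the norm in Lemma 10. Put $\rho=1-2\eta$, $\zeta=\epsilon\rho/20$ and $t=(\rho-2\zeta)\sqrt n$. By Hoeffding's inequality, $\frac1n\sum_iy_i\tilde y_i\ge\rho-\zeta$ except with probability $e^{-\zeta^2n/2}$. Since $H_\mu(0)\ge\alpha(\sqrt p-1)$, (A.2) gives $\zeta^2H_\mu(0)\ge36\Delta$. By (A.1), the conclusion of Lemma 9 therefore holds with probability at least $1-\delta$.

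We have $(1+\epsilon)^{-1/2}\le1-\epsilon/4$. Hence (A.1) and (A.3) give $s_m\le(1-\epsilon/5)\rho\sqrt n$, so that $\nu_1s_m\le t$. If $n\ge Cm$, then $\nu_2s_m\le t$ as well. The slope $(H_\mu(r)-H_\mu(0))/r$ is nondecreasing in $r$. Whenever $\nu_\ell s_m\le t$, Lemma 9 and (4) thus yield

$$
\mu\cdot w\ge\min\{\kappa_\ell L,\ c_2\sqrt{p/n}\}-c_3,\qquad L=L(m,\mu),
$$

for positive constants $c_2,c_3$ that do not depend on $C$.

If $\kappa_\ell L\le c_3$, the claimed risk bound exceeds $1$ for large $C$. Otherwise the right side above is positive by (A.2). Since $\|w\|\le1$, (2) gives

$$R(w)\le\eta+\bar\Phi(\kappa_\ell L-c_3)+\bar\Phi\big(\tfrac12c_2\sqrt{p/n}\big).$$

Because $\log\bar\Phi(L)\sim-L^2/2$, the ratio $\bar\Phi(\kappa_\ell L-c_3)/\bar\Phi(L)^{c'}$ is bounded over $L\ge0$ for each $0<c'<\kappa_\ell^2$. Taking $\ell=1$ proves (3). Taking $\ell=2$ proves the second bound, since $\kappa_2^2\ge(1-\alpha)^2(1-\epsilon/4)^3>(1-\alpha)^2(1-\epsilon)$. ∎

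### 4.1 Proof of Lemma 9

Assume the events of Lemma 8(i) for $h$ and $h(t\mu+\cdot)$, and the event of Lemma 8(ii). Let $\gamma$ be the value of (1). By the minimax theorem, $\gamma=h(\sum_i\lambda_iy_ix_i)$ for some probability vector $\lambda$. Put

$$u=\lambda/\|\lambda\|,\qquad\chi=(y_i\tilde y_i)_{i\le n},\qquad r=u\cdot\chi,\qquad u'=(u_iy_i)_{i\le n}.$$

Then $u'$ is a unit vector, and $v:=\sum_iu_iy_ix_i=r\mu+q_{u'}$. For any solution $w$ of (1),

$$\gamma\|u\|_1\le w\cdot v\le h(v)=\gamma\|u\|_1.$$

So $w$ is a subgradient of $h$ at $v$.

**Case 1 ($r\ge t$).** The number $\mu\cdot w$ is a subgradient at $r$ of the convex function $\phi(r')=h(r'\mu+q_{u'})$. Hence

$$\mu\cdot w\ge\frac{\phi(t)-\phi(0)}t\ge\frac{H_\mu(t)-H_\mu(0)-2\Delta}t.$$

**Case 2 ($r<t$).** Let $u_0=(1,\dots,1)/\sqrt n$. By the assumption on the labels,

$$\zeta\sqrt n\le(u_0-u)\cdot\chi\le\sqrt n\,\|u_0-u\|,$$

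so $u\cdot u_0\le1-\zeta^2/2$. Since $h(v)=\gamma\sqrt n\,(u\cdot u_0)$, Lemma 8(ii) gives

$$\gamma\sqrt n\ge(1+\zeta^2/2)\,(H_\mu(0)-5\Delta).$$

On the other hand, averaging the margins of $w$ and using $N(w)\le1$ gives

$$\gamma\sqrt n\le(u_0\cdot\chi)\,\mu\cdot w+h(q_{y/\sqrt n})\le(u_0\cdot\chi)\,\mu\cdot w+H_\mu(0)+\Delta.$$

Therefore $(u_0\cdot\chi)\,\mu\cdot w\ge\zeta^2H_\mu(0)/2-9\Delta\ge\zeta^2H_\mu(0)/4$. As $0<u_0\cdot\chi\le\sqrt n$, the lemma follows. ∎

### 4.2 Proof of Lemma 10

We first extract a good direction from an arbitrary classifier, at the cost of $k+1$ extra examples.

**Lemma 11.** *For every learner $A$ and every $m$, there is a randomized map $Z\mapsto\hat w$ with $\|\hat w\|\le1$ such that, for all $\mu$, if $Z\sim\mathsf N(s_m\mu,I)$ then*

$$\mathbb E[\mu\cdot\hat w]\ge\sigma\max\{L_A(m,\mu),L_A(m,-\mu)\}-2.$$

**Proof.** Draw $s_m^2=m+k+1$ independent standard normal vectors $g_i$, with average $\bar g$. The vectors $Z/s_m+g_i-\bar g$ are independent with law $\mathsf N(\mu,I)$. Multiply the first $m$ by independent random signs, which serve as labels, to form a clean sample. Run $A$ on it, and let $B$ be the set on which its output predicts $1$. Define

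$$\psi(x)=\sigma\,\Phi^{-1}\big(\mathbb P_g[x+\sigma g\in B]\big),$$

with $\psi=0$ if $B$ or its complement is a null set. This function is smooth and $1$-Lipschitz [SLR+19, Lemma 2].

Let $T$ be uniform on $[-1,1]$. Multiply the average of the next $k$ vectors by $T$, and add fresh noise with law $\mathsf N(0,(1-T^2)I/k)$. The result is $T\mu+z$, where $z\sim\mathsf N(0,I/k)$ is independent of $(T,B)$. Set $w_1=\nabla\psi(T\mu+z)$, and define

$$d_\pm=\pm\psi(\pm\mu+z)/\sigma,\qquad d=\big((d_++d_-)/2\big)_+.$$

Integrating over $T$ shows that $\mathbb E\big[|\mu\cdot w_1|\,\big|\,B,z\big]\ge\sigma d$.

Since $z+\sigma g$ is standard normal,

$$\mathrm{err}_A(m,\mu)=\mathbb E\,\frac{\bar\Phi(d_+)+\bar\Phi(d_-)}2\ge\mathbb E\,\bar\Phi(d)\ge\bar\Phi(\mathbb Ed).$$

For the first inequality, note that the fraction is at least $1/2$ if $d=0$. If $d>0$, it is the error of a threshold test between $\mathsf N(d,1)$ and $\mathsf N(-d,1)$, which is at least $\bar\Phi(d)$. The second inequality uses convexity of $\bar\Phi$ on $[0,\infty)$. Thus $\mathbb E|\mu\cdot w_1|\ge\sigma L_A(m,\mu)$. Repeating the construction with the $m+k$ vectors negated gives $w_2$ with $\mathbb E|\mu\cdot w_2|\ge\sigma L_A(m,-\mu)$.

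Finally, let $\mu+g'$ be the last vector, and choose $\hat w\in\{\pm w_1,\pm w_2\}$ to maximize $(\mu+g')\cdot\hat w$. As $g'$ is independent of $(w_1,w_2)$,

$$\mathbb E[\mu\cdot\hat w]\ge\mathbb E\max_i|\mu\cdot w_i|-\mathbb E|g'\cdot w_1|-\mathbb E|g'\cdot w_2|,$$

and each of the last two expectations is at most $1$. ∎

Next we handle one prior. Fix $s>0$, and let $\mu$ be random, with a finitely supported law that is invariant under $\mu\mapsto-\mu$. With $g$ independent of $\mu$, define

$$
Z=s\mu+g,\qquad\hat\mu=\mathbb E[\mu\mid Z],\qquad F(z)=\log\mathbb E\exp\big(s\mu\cdot z-s^2\|\mu\|^2/2\big). \tag{5}
$$

Then $e^F$ is the density of $Z$ with respect to the law of $g$. The function $F$ is even and convex, and $\nabla F(Z)=s\hat\mu$. In particular $\hat\mu\cdot Z\ge0$. Let $a=\hat\mu/\|\hat\mu\|$ if $\|\hat\mu\|\ge1$, and $a=0$ otherwise.

Let $K=-K$ be a nonempty closed convex subset of the ball of radius $\sqrt p$, and let $S_K(w)=\max_{z\in K}w\cdot z$. Define

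$$N_K(w)=\max\{\|w\|,\ S_K(w)/(\alpha\sqrt p)\}.$$

Its dual norm $h_K$ satisfies $\alpha\|\cdot\|\le h_K\le\|\cdot\|$. Writing $v$ as its nearest point in $K$ plus a remainder also shows that

$$
h_K(v)\le\alpha\sqrt p+\operatorname{dist}(v,K). \tag{6}
$$

**Lemma 12.** *Let $r=\nu_\ell s$, and suppose that $r\|\mu\|\le\sqrt p$ almost surely. Put $\xi=(S_K(a)-a\cdot Z)_+$. Then*

$$
\mathbb E\,h_K(r\mu+g)\ge\alpha\sqrt p+\theta_\ell(r-s)\big(\mathbb E\|\hat\mu\|-1\big)-\frac2\alpha\mathbb E\xi-3.
$$

**Proof.** Let $v=r\mu+g=Z+(r-s)\mu$. Set $\theta=\theta_1$ if $\ell=1$, and $\theta=\theta_2\mathbf 1\{S_K(a)\le\alpha\sqrt p\}$ if $\ell=2$. In both cases $\theta\le1-\alpha$ and $0\le\theta S_K(a)\le\alpha(1-\alpha)\sqrt p$. Hence

$$\theta':=\alpha-\theta S_K(a)/\sqrt p\in[\alpha^2,\alpha].$$

The vector $w=\theta a+\theta'v/\|v\|$ has $\|w\|\le1$ and $S_K(w)\le\theta S_K(a)+\theta'\sqrt p=\alpha\sqrt p$. So $N_K(w)\le1$, and

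$$
h_K(v)\ge w\cdot v\ge\alpha\sqrt p+(r-s)\,\theta\,\mu\cdot a-\xi+\theta'(\|v\|-\sqrt p). \tag{7}
$$

Given $\mu$, the variance of $\|v\|$ is at most $1$, so

$$\mathbb E[\|v\|\mid\mu]\ge\sqrt{p+r^2\|\mu\|^2}-1\ge\sqrt p+\frac{r^2\|\mu\|^2}{3\sqrt p}-1.$$

It also follows that $\mathbb E(\sqrt p-\|v\|)_+\le2$. The last term of (7) is at least $\alpha^2(\|v\|-\sqrt p)-(\sqrt p-\|v\|)_+$. Since $\theta$ and $a$ are functions of $Z$, taking expectations gives

$$
\mathbb Eh_K(v)\ge\alpha\sqrt p+(r-s)\,\mathbb E[\theta\,\hat\mu\cdot a]-\mathbb E\xi+\frac{\alpha^2r^2\,\mathbb E\|\mu\|^2}{3\sqrt p}-3. \tag{8}
$$

We have $\hat\mu\cdot a\ge\|\hat\mu\|-1$, which settles the case $\ell=1$.

For $\ell=2$, use $\|\hat\mu\|\le\sqrt p/r$ and $\hat\mu\cdot Z\ge0$ to get

$$
\theta\,\hat\mu\cdot a\ \ge\ \theta_2\,\hat\mu\cdot a-\frac{\|\hat\mu\|S_K(a)}{\alpha\sqrt p}\ \ge\ \theta_2\,\hat\mu\cdot a-\frac{\hat\mu\cdot Z}{\alpha\sqrt p}-\frac{\xi}{\alpha r}.
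$$

Here $\mathbb E[\hat\mu\cdot Z]=\mathbb E[\mu\cdot Z]=s\,\mathbb E\|\mu\|^2$. The middle term therefore costs at most $rs\,\mathbb E\|\mu\|^2/(\alpha\sqrt p)$ in (8). Since $r\ge3s/\alpha^3$, the fourth term of (8) covers this cost. The last term costs at most $\mathbb E\xi/\alpha$. ∎

We can now prove Lemma 10. Let $\mathcal H$ be the set of norms $h$ with $\alpha\|\cdot\|\le h\le\|\cdot\|$ and $\mathbb Eh(g)\le\alpha\sqrt p+2$. It is convex and contains $\alpha\|\cdot\|$. By the Arzelà–Ascoli theorem, it is compact under uniform convergence on the unit sphere.

Put $c_4=6+2/\alpha$. We seek $h\in\mathcal H$ satisfying

$$
H_\mu(r)\ge\alpha\sqrt p+r\big(\kappa_\ell L_{A_j}(m,\mu)-c_4\big),\qquad r=\nu_\ell s_m, \tag{9}
$$

for all $(m,j,\ell,\mu)$ with $j\le2^m$ and $r\|\mu\|\le\sqrt p$. This gives (4) with $c_1=c_4+2$ for these $\mu$. If instead $r\|\mu\|>\sqrt p$, then

$$
H_\mu(r)\ge\alpha(\sqrt{2p}-1)\ge\alpha\sqrt p+\alpha\sqrt p/3-1, \tag{10}
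$$

so (4) holds for every $h\in\mathcal H$.

Each constraint (9) is affine and continuous in $h$. By compactness, it suffices to satisfy any finite collection of them. If a finite collection were infeasible, the vectors of slacks would form a compact convex set disjoint from the nonnegative orthant. A separating hyperplane would then give a convex combination of the constraints that fails for every $h\in\mathcal H$. So it suffices to satisfy any given finite convex combination.

Group the constraints with positive weight by $(m,j,\ell)$. In each group, draw $\mu$ according to the normalized weights and multiply it by an independent random sign. This does not change the average of $H_\mu(r)$. Let $F_{m,j,\ell}$ be the function in (5) for this prior and $s=s_m$. Define

$$K=\{z:\ \|z\|\le\sqrt p,\ \text{ and }F_{m,j,\ell}(z)\le m+4\text{ for every group}\}.$$

This set is closed, convex and symmetric. We have $\mathbb P[\|g\|^2\le p]\ge1/2$, and $\mathbb Ee^{F(g)}=1$ in each group. By Markov's inequality,

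$$\mathbb P[g\in K]\ge\frac12-\sum_{m\ge1}2^{m+1}e^{-m-4}\ge\frac14.$$

The variable $\operatorname{dist}(g,K)$ has variance at most $1$ and vanishes with probability at least $1/4$, so its mean is at most $2$. By (6), $h_K\in\mathcal H$.

Now fix a group. For $z\in K$, convexity gives $s\hat\mu\cdot(z-Z)\le m+4-F(Z)$. Hence

$$\xi\le\frac{(m+4-F(Z))_+}{s}\le\frac{m+4+e^{-F(Z)}}s.$$

Since $\mathbb Ee^{-F(Z)}=1$, we get $\mathbb E\xi\le(m+5)/s\le s$. Let $\bar L$ be the weighted average of $L_{A_j}(m,\mu)$ over the constraints of the group. For the estimator of Lemma 11,

$$\mathbb E\|\hat\mu\|\ge\mathbb E[\hat\mu\cdot\hat w]=\mathbb E[\mu\cdot\hat w]\ge\sigma\bar L-2.$$

Lemma 12 now gives $\mathbb Eh_K(r\mu+g)\ge\alpha\sqrt p+r(\kappa_\ell\bar L-c_4)$. Thus $h_K$ satisfies the average of (9) within each group, and hence the whole convex combination. ∎

## 5 Proofs of the Remaining Results

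### 5.1 Proof of Theorem 4

Let $K$ be the convex hull of the signed permutations of $b$. Jensen's inequality gives $\|b\|\le\sqrt p$, and the rearrangement inequality gives $S_K(w)=\sum_jb_jw_j^*$. So $N_K=N_{\rm sort}$.

For $p\ge3$, the expected squared $2$-Wasserstein distance between $\mathsf N(0,1)$ and the empirical measure of $p$ draws from it is $O(\log\log p/p)$ [BL19, Corollary 6.14]. Let $g'$ be an independent copy of $g$. Then $\|g^*-g'^*\|^2$ is at most $p$ times the squared Wasserstein distance between the empirical measures of their coordinates. By the triangle inequality,

$$\mathbb E\|g^*-b\|^2=\tfrac12\mathbb E\|g^*-g'^*\|^2=O(\log\log p).$$

Since $m\ge\log\log p$, we get $D:=\mathbb E\|g^*-b\|\le c_5s_m$ for an absolute constant $c_5$. By (6), $H_\mu(0)\le\alpha\sqrt p+D$.

Fix a mean vector. The value $H_\mu(r)$ is constant over its signed permutations. Use the uniform prior on these vectors in (5), with $s=s_m$. Then $F$ is invariant under every signed permutation $\pi$, so convexity gives $\nabla F(Z)\cdot(\pi Z-Z)\le0$. Therefore

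$$a\cdot Z=\max_\pi a\cdot\pi Z=\sum_ja_j^*Z_j^*,\qquad\text{and so}\qquad\xi\le\|(b-Z^*)_+\|.$$

Given $\mu$, the variables $|Z_j|$ are independent, and each stochastically dominates $|g_j|$. We can thus couple $Z$ with a standard normal $g'$ so that $Z^*\ge g'^*$ coordinatewise. This gives $\mathbb E\xi\le D$.

Define $L^*$ by $\bar\Phi(L^*)=\min\{\mathrm{err}^*(m,\mu),1/2\}$. Applying Lemma 11 to every learner gives $\mathbb E\|\hat\mu\|\ge\sigma L^*-2$. Lemma 12 and (10) now yield (4), with $L^*$ in place of $L(m,\mu)$ and $c_1=6+3c_5/\alpha$. The deduction of Theorem 3 from (4) applies unchanged. ∎

### 5.2 Proof of Corollary 5

Higher criticism thresholding commutes with signed permutations, so its error at $\mu$ is at least $\mathrm{err}^*(m,\mu)$. Hence $\mathrm{err}^*(m,\mu)\to0$ in probability. Since $p/n\to\infty$, Theorem 4 gives the first claim.

For the Euclidean norm, the proof of Lemma 9 shows that $w$ is proportional to $r\mu+q_{u'}$, with $|r|\le\sqrt n$ and $\|u'\|=1$. By Lemma 8, with probability tending to one,

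$$\frac{|\mu\cdot w|}{\|w\|}\le\frac{\sqrt n\,\|\mu\|^2+\Delta\|\mu\|}{\sqrt p-1-5\Delta}.$$

In probability, $\|\mu\|^2=p^{1-\beta-\vartheta+o(1)}$. The right side is then $p^{(1-\vartheta)/2-\beta+o(1)}$, which tends to $0$. ∎

### 5.3 Proof of Theorem 6

**(i)** With probability $1-e^{-\Omega(n)}$, the number $n'$ of flipped labels is at least $\eta n/2$. Sum the inequalities $y_i\,w\cdot x_i>0$ over the flipped examples. This gives $\sqrt{n'}\,\mu\cdot w\le w\cdot q_u$ for some unit vector $u$. By Lemma 8(i), $\|q_u\|\le\sqrt p+\Delta$, and the claim follows.

**(ii)** For $t\ge0$, let $W_t=\{w:N(w)\le t,\ \|w\|\le1\}$. Let $h_t$ be its support function, and put $\omega(t)=\mathbb Eh_t(g)$. The function $\omega$ is continuous and nondecreasing, with $\omega(0)=0$ and $\omega\le\sqrt p$. Choose

$$0=t_0<\dots<t_J=\max_{\|w\|=1}N(w)$$

with $J\le p$ and $\omega(t_j)-\omega(t_{j-1})\le1$. Define the convex $1$-Lipschitz function

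$$f(v)=\max_{1\le j\le J}\{h_{t_j}(v)-\omega(t_j)\}.$$

Gaussian concentration gives $\mathbb Ef(g)\le\sqrt{2\log p}\le2\Delta$. From its clean examples $(x_i',\tilde y_i')$, the rule computes $Z=m^{-1/2}\sum_i\tilde y_i'x_i'=\sqrt m\mu+g$. It returns the subgradient $\hat w$ of $f$ at $Z$ of least length. Thus $\|\hat w\|\le1$ and

$$
\sqrt m\,\mu\cdot\hat w\ge f(Z)-f(g). \tag{11}
$$

Let $\rho=1-2\eta$, $\hat\rho=\frac1n\sum_iy_i\tilde y_i$ and $u=y/\sqrt n$. Since $J\le e^n$, the following hold together with probability at least $1-\delta$:

- the event of Lemma 8(ii) for each of $h_{t_1},\dots,h_{t_J}$ (it is trivial for $h_0=0$);
- $f(Z)\ge f(\sqrt m\mu+q_u)-2\Delta$ and $f(g)\le3\Delta$, by Lemma 8(i);
- $\hat\rho\le(1+\epsilon/5)\rho$, by Hoeffding's inequality.

As $\sqrt{1+\epsilon}\ge1+2\epsilon/5$, the last event implies $\sqrt m-\hat\rho\sqrt n\ge\epsilon\rho\sqrt n/5$.

Let $w$ solve (1), put $\bar w=w/\|w\|$, and choose $j$ with $t_{j-1}<N(\bar w)\le t_j$. The margin $\bar\gamma=\min_iy_i\,\bar w\cdot x_i$ is at least that of any vector in $W_{t_{j-1}}$. Every probability vector $\lambda$ has $\|\lambda\|\ge n^{-1/2}$. So the minimax theorem and Lemma 8(ii) give

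$$\bar\gamma\ge\min_\lambda h_{t_{j-1}}\Big(\sum_i\lambda_iy_ix_i\Big)\ge\frac{(\omega(t_{j-1})-5\Delta)_+}{\sqrt n}\ge\frac{\omega(t_j)-6\Delta}{\sqrt n}.$$

Averaging the margins gives $\bar w\cdot(\hat\rho\sqrt n\,\mu+q_u)\ge\bar\gamma\sqrt n$. Since $\bar w\in W_{t_j}$,

$$f(\sqrt m\mu+q_u)\ge\bar w\cdot(\sqrt m\mu+q_u)-\omega(t_j)\ge(\sqrt m-\hat\rho\sqrt n)\,\mu\cdot\bar w-6\Delta.$$

We may assume $\mu\cdot\bar w\ge0$, as otherwise there is nothing to prove. Then (11) yields

$$\sqrt m\,\mu\cdot\hat w\ge\frac{\epsilon\rho\sqrt n}5\,\mu\cdot\bar w-11\Delta.$$

The claim follows because $m\le2n$. ∎

## 6 Additional Related Work

Theorem 3 is a complete class theorem in spirit. Its classical ancestor is the result of Birnbaum [Bir55] that tests with convex acceptance regions suffice for a simple hypothesis in an exponential family. We use the same convexity of Bayes tests. Srebro, Sridharan and Tewari [SST11] proved a universality theorem for mirror descent in online learning. In contrast, Celentano and Montanari [CM22] found regression problems on which every convex penalty in a broad class is suboptimal.

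The analysis of interpolators through their dual, using uniform estimates of Dvoretzky type, appears in regression in [CLvdG22, LS22, BS26]. The increment argument in Appendix A is due to Schechtman [Sch89]. The function $\psi$ in Lemma 11 comes from randomized smoothing [CRK19, SLR+19]. Sorted $\ell_1$ penalties with Gaussian quantile weights were introduced for regression by Bogdan et al. [BvdBS+15].

## 7 Discussion

In the Gaussian mixture model with $p\gg n$, the choice of a norm can replace any other statistical technique, and label noise costs a maximum margin classifier a factor of $(1-2\eta)^{-2}$ in sample size. Lemma 9 holds for all labelings at once, so the upper bounds also tolerate an adversary who inspects the sample and then flips $\eta n$ labels. The converse for this factor concerns margin maximizers. We do not claim that every algorithm must pay it.

The size of the margin does not explain these results. In Corollary 5 the two norms, and hence the two maximum margins, agree to within the factor $1/\alpha$, which can be as close to $1$ as we like. Yet one classifier is consistent and the other is no better than a coin.

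Our results have three limitations. First, the norm of Theorem 3 may be hard to compute, although $N_{\rm sort}$ is evaluated by sorting. Second, the bounds are informative only when the learner's error is small, and we obtain the sharp sample size and the nearly sharp exponent in separate statements. We do not know whether both can hold at once. Third, [CL21] allows sub-Gaussian noise, while our comparison with all learners uses the sufficiency of the sample mean and the rotation invariance of the Gaussian distribution. Extensions to Boolean features and to unknown covariance remain open.

## Appendix A: Concentration Inequalities

If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2/2}$ for all $t$ [BLM13, Theorems 3.20 and 5.5]. We also use Dudley's inequality in its tail form [Ver18, Theorem 8.1.6], specialized to the unit sphere of $\mathbb R^n$. It says that if the increments $X_u-X_{u'}$ have sub-Gaussian norm $O(\|u-u'\|)$, then $\sup_{u,u'}|X_u-X_{u'}|=O(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

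**Proof of Lemma 8.** (i) For unit vectors $u,u'$, the vectors $u_\pm=(u\pm u')/2$ are orthogonal, so $q_{u_+}$ and $q_{u_-}$ are independent. Given $q_{u_+}$, the difference

$$f(q_u)-f(q_{u'})=f(q_{u_+}+q_{u_-})-f(q_{u_+}-q_{u_-})$$

is an odd $2$-Lipschitz function of $q_{u_-}\sim\mathsf N(0,\|u_-\|^2I)$. It therefore has mean zero and sub-Gaussian norm $O(\|u-u'\|)$. Apply Dudley's inequality with $t$ a multiple of $\sqrt n$. Then apply Gaussian concentration at one fixed $u$, where $q_u$ is standard normal.

(ii) If $\mu=0$, this follows from (i). Otherwise $H_\mu$ is even, continuous and unbounded, so there is a $t>0$ with $H_\mu(\pm t)=H_\mu(0)+2\Delta$. Apply (i) to $h(r\mu+\cdot)$ for $r\in\{-t,0,t\}$. For every unit $u$, the convex function $\phi(r)=h(r\mu+q_u)$ then satisfies

$$H_\mu(0)-\Delta\le\phi(0)\le\phi(\pm t)\le\phi(0)+4\Delta.$$

By convexity, $\phi(r)\ge\phi(0)$ when $|r|\ge t$. When $0\le r\le t$,

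$$\phi(r)\ge\phi(0)+\frac rt\big(\phi(0)-\phi(-t)\big)\ge\phi(0)-4\Delta.$$

The case $-t\le r\le0$ is symmetric. ∎
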